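# Approximating Random Utility by Context-Dependent Utilities of Low Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-dependent choice models such as FETA, the Batsell–Polking expansion and halo logit models score an object by its interactions with at most $K$ competitors, and turn the scores into probabilities by a softmax. They rest on the premise that little is lost by discarding higher-order interactions. We determine this loss for the class of all random utility models. On tasks of size $n$, the worst-case excess cross-entropy is
$$\Theta\big(\ln(1+n^2/K^4)\big)\qquad\text{for }1\le K\le n/\ln n .$$
Thus $K=\Theta(\sqrt n)$ is necessary and sufficient for any fixed accuracy, however many objects there are. The upper bound holds for every $K$, every task and every single choice. If interactions are summed, one model attains it on all task sizes up to $n$. If they are averaged, as in the original FETA model, bounded loss across task sizes requires $K=\Omega(n)$. We also show that the excess 0/1-loss decays exponentially in $K^2/n$, and that linear order is needed when random utility is weakened to regularity.

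## 1 Introduction

How attractive an alternative is often depends on what else is on offer. Two traditions in choice modelling account for this in different ways. In a *random utility model* (RUM), every decision maker has a fixed ranking, and context effects arise because rankings vary across the population. Probit, nested logit and mixed logit are of this kind. In a *context-dependent utility model*, the score of an object is itself a function of the choice task.

An unrestricted context-dependent utility has exponentially many parameters, so in practice it is truncated. The First Evaluate Then Aggregate (FETA) decomposition of Pfannschmidt, Gupta, Haddenhorst and Hüllermeier [14] evaluates an object in sub-contexts of at most $K$ other objects and aggregates the results. Its cross-entropy is convex in the sub-utility values. The authors motivate the truncation by the assumption that high-order interactions carry little information. They show that $K=1$ is a proper restriction, and they compare FETA with several RUMs experimentally.

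This leaves a basic question open: how large must $K$ be for the truncated model to be as good as *any* random utility model? On a task of size $n$, the exact log-probabilities of a RUM generally contain interactions of every order. The difficulty lies in the logarithm. A typical choice probability is about $1/n$, and a logit model has to get it right to a small *relative* error.

We answer the question up to constant factors. The worst-case loss passes through two regimes.

* For $K$ below $\sqrt n$, it is of order $1+\ln(n/K^2)$.
* For $K$ between $\sqrt n$ and $n/\ln n$, it is of order $(n/K^2)^2$.

Excess loss $\varepsilon$ therefore takes sub-contexts of size $\Theta(n^{1/2}\varepsilon^{-1/4})$. The upper bound makes no assumption on the number of objects, their features, the distribution of rankings or the distribution of tasks.

We first introduce the two models (Section 3) and then prove the upper and lower bounds (Section 4). Afterwards we examine how the answer depends on the aggregation rule, the loss function and the rationality of the decision makers (Section 5).

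## 2 Related Literature

Random utility models were studied as distributions over rankings by Block and Marschak [3]. McFadden and Train [11] showed that mixed logit models approximate them. The universal logit model of McFadden, Tye and Train [12] instead applies one softmax to arbitrary task-dependent utilities. Batsell and Polking [2] expanded it by order of interaction. Seshadri, Peysakhovich and Ugander [16] analysed identification and estimation for the pairwise truncation, in which interactions are summed, whereas FETA [14] averages them. The DeepHalo architecture [20] makes the order a design parameter, and its universality theorem uses the full order. We are not aware of an earlier bound on the error of these truncations over all RUMs.

The closest result in choice theory is due to Chierichetti, Giacchini, Kumar, Panconesi and Tomkins [7]. For a RUM on a universe of $n$ objects, they show that tasks of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice distributions within a small constant error. Their argument uses polynomial approximations of conjunctions, that is, of the probabilities themselves. It does not give low-order log-probabilities. Our Proposition 5.2 on the 0/1-loss is close to their argument. Its comparison with our main theorem shows that the two problems have different answers: the error decays exponentially in one and polynomially in the other.

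Our proofs draw on the theory of approximate degree. Sherstov [17] approximated the surjectivity function by expanding a univariate polynomial into conjunctions and approximating each conjunction very accurately. Bun, Kothari and Thaler [6] extended this to general compositions with shared inputs. Applied directly to a logarithm at scale $1/n$, the method gives order about $n^{3/4}$. We reach $\sqrt n$ by applying Sherstov's step along a chain of nested random sub-contexts. The chain uses a counting argument in the style of Clarkson and Shor [8] and a smoothing in the style of Jelinek and Mercer [10]. Working scale by scale was suggested by Ambainis's variable-time amplitude amplification [1].

Bun, Kothari and Thaler [5] proved a lower bound for surjectivity by composing dual polynomials, and our lower bound has the same block structure. Their bound loses logarithmic factors. It also concerns lists in which each entry covers one point, which here would restrict us to $\varepsilon\gtrsim1/n$. We let an object cover many points and control the resulting error by a contour shift. This loses no logarithm and reaches $\varepsilon=(\ln n)^4/n^2$.

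## 3 Two Probabilistic Models of Choice

Let $\mathcal X$ be a finite set of objects, of any size. A *task* is a non-empty set $Q\subseteq\mathcal X$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

**Random utility.** A RUM is a random strict ranking $\succ$ of $\mathcal X$. Its choice probabilities are
$$p(x\mid Q)=P\big(x\succ y\text{ for all }y\in Q\setminus\{x\}\big),\qquad x\in Q .$$
Every RUM is *regular*: $p(x\mid Q)\le p(x\mid Q')$ whenever $x\in Q'\subseteq Q$.

**Context-dependent utility.** An *averaged FETA utility with context size $K$* has the form
$$U(x,Q)=\sum_{j=0}^{\min(K,|Q|-1)}\binom{|Q|-1}{j}^{-1}\sum_{A\subseteq Q\setminus\{x\},\ |A|=j}U_j(x,A),\tag{1}$$
with arbitrary real sub-utilities $U_j$. This is the model of order $K+1$ in [14]. Omitting the binomial factor gives a *summed* FETA utility, as in [2, 16, 20]. On tasks of one fixed size the two classes coincide. In either case the predicted probabilities are
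$$p_U(x\mid Q)=\frac{e^{U(x,Q)}}{\sum_{y\in Q}e^{U(y,Q)}} .$$

**Loss.** The excess cross-entropy of $U$ on $Q$ is
$$\Delta(U,Q)=\sum_{x\in Q}p(x\mid Q)\ln\frac{p(x\mid Q)}{p_U(x\mid Q)} .$$
We study the *truncation error*
$$\mathcal E(n,K)=\sup_{\mathcal X,\ \text{RUM }p}\ \inf_{U}\ \max_{|Q|=n}\Delta(U,Q),$$
where $U$ ranges over FETA utilities with context size $K$. Since $\Delta$ is convex in $U$, the minimax theorem shows that this is also the excess risk of the best $U$ under the least favourable distribution of tasks.

For $p(x\mid Q)>0$ put $\rho_x=p_U(x\mid Q)/p(x\mid Q)$. The function $\varphi(\rho)=\rho-1-\ln\rho$ satisfies $\varphi(\rho)\ge\max(0,|\ln\rho|-1)$, and
$$\Delta(U,Q)\ \ge\sum_{x:\ p(x\mid Q)>0}p(x\mid Q)\,\varphi(\rho_x).\tag{2}$$

**Example 3.1 (The similarity effect, after Debreu [9]).** Let $\mathcal X$ consist of a car $a$, of $n-1$ buses, and of $n-1$ inert objects that are always ranked last. The buses are ranked uniformly at random. The car is above all buses or below all buses, with probability $1/2$ each.

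If $Q$ contains the car and $N\ge1$ buses, the car has probability $1/2$ and each bus has probability $1/(2N)$. Suppose $\Delta(U,Q)\le\varepsilon$. Then (2) gives $|\ln\rho_a|+\frac1N\sum_x|\ln\rho_x|\le2\varepsilon+2$, where $x$ runs over the buses in $Q$. Hence
$$\Big|\,U(a,Q)-\frac1N\sum_xU(x,Q)-\ln N\,\Big|\le2\varepsilon+2.\tag{3}$$
Even this simple model forces the utility to approximate a logarithm.

## 4 Truncating Context-Dependent Utilities

The following is our main result.

**Theorem 4.1.**

1. *Let $1\le K<n$. For every RUM there is a summed FETA utility $U$ with context size $K$ such that, for all tasks with $|Q|\le n$ and all $x\in Q$,*
$$p_U(x\mid Q)\ \ge\ (1+n^2/K^4)^{-C}\,p(x\mid Q).$$
*In particular, $\mathcal E(n,K)\le C\ln(1+n^2/K^4)$.*

2. *For all sufficiently large $n$ and all $1\le K\le n/\ln n$,*
$$\mathcal E(n,K)\ \ge\ c\ln(1+n^2/K^4).$$

We prove part 1 in Section 4.2 and part 2 in Sections 4.3 and 4.4. Two consequences are immediate.

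**Corollary 4.2.** *For large $n$ and $(\ln n)^4/n^2\le\varepsilon\le1$, the least $K$ with $\mathcal E(n,K)\le\varepsilon$ is $\Theta(n^{1/2}\varepsilon^{-1/4})$. For smaller $\varepsilon>0$ it lies between $cn/\ln n$ and $n-1$.*

**Corollary 4.3.** *Let $0<\varepsilon\le1$. On every dataset of singleton choices from tasks of size at most $n$, some summed FETA utility with context size $O(n^{1/2}\varepsilon^{-1/4})$ has average cross-entropy at most $\varepsilon$ above that of the best-fitting RUM.*

Corollary 4.3 needs no assumption on how the data were generated, because part 1 holds for each choice separately.

### 4.1 Lists and Polynomials

A function of a list has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ positions of the list. The degree of a product is at most the sum of the degrees.

Let $x\in Q$ and $|Q|\le n$. The *random list of $(x,Q)$* is the list $y=(y_1,\dots,y_{n-1})$ that contains the objects of $Q\setminus\{x\}$ and $n-|Q|$ blanks, in uniformly random order. Blanks are ranked below every object.

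**Lemma 4.4.** *For each $x\in\mathcal X$, let $f_x$ be a function of degree at most $K$ on lists of length $n-1$ whose entries are blanks or objects other than $x$. Then $U(x,Q)=\mathbb E f_x(y)$, with $y$ the random list of $(x,Q)$, is a summed FETA utility with context size $K$ on the tasks of size at most $n$.*

*Proof.* By linearity, suppose $f_x$ depends on $j\le K$ positions. Consider a pattern on these positions that consists of the objects of a set $A$, once each, and $j-|A|$ blanks. Its probability is zero unless $A\subseteq Q\setminus\{x\}$. In that case it is $(n-|Q|)_{j-|A|}/(n-1)_j$, where $(\cdot)_j$ is the falling factorial.

This expression is a polynomial of degree $j-|A|$ in $|Q|$. It is therefore a fixed linear combination of the numbers $\binom{|Q|-1-|A|}{i}$ with $i\le j-|A|$. Each such number counts the sets $A'$ of size $|A|+i\le K$ with $A\subseteq A'\subseteq Q\setminus\{x\}$, which is a sum of the required form. ∎

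**Lemma 4.5.** *For $|Q|\le n$ and $1\le r\le n$,*
$$\sum_{x\in Q}P\big(x\text{ is ranked above the first }r-1\text{ entries of its random list}\big)\le n/r .$$

*Proof.* Fix the ranking, and add the blanks to $Q$ as distinct objects ranked last. Each of the $\binom nr$ subsets of size $r$ has one best element. So the sum is at most $\binom nr/\binom{n-1}{r-1}=n/r$. ∎

We use four classical facts. For a univariate polynomial $h$, let $\|h\|_1$ be the sum of the absolute values of its coefficients. The function $\mathrm{NOR}$ on $\{0,1\}^b$ is the indicator of the zero vector.

* **(F1)** [4, 19] For $M\ge1$, some polynomial of degree at most $C\sqrt{bM}$ maps $\{0,1\}^b$ into $[0,1]$ and is within $e^{-M}$ of $\mathrm{NOR}$. Conversely, every polynomial of degree at most $K<b$ has uniform error at least $e^{-C(1+K^2/b)}$.
* **(F2)** [15] A real or complex polynomial $h$ of degree at most $D$ satisfies $\|h\|_1\le6^D\max_{[0,1]}|h|$. Indeed, V. Markov's inequality gives the factor $T_D(3)\le6^D$, where $T_D$ is the Chebyshev polynomial.
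* **(F3)** [18, Theorem 8.2] Let $\varrho>1$. Let $f$ be real on $[0,1]$, and analytic and bounded by $B$ inside the ellipse with foci $0,1$ and major axis $(\varrho+\varrho^{-1})/2$. Then $f$ is within $2B\varrho^{-D}/(\varrho-1)$ on $[0,1]$ of a real polynomial of degree at most $D$.
* **(F4)** [13] Suppose the values of a real polynomial $f$ at $0,1,\dots,J$ lie in an interval of length $B$, and $|f'|\ge\gamma>0$ somewhere on $[0,J]$. Then $(\deg f)^2\ge\gamma J/(\gamma+B)$.

The upper bound needs two univariate approximations.

**Lemma 4.6.** *For every integer $N\ge1$ there is a polynomial $P_N$ of degree less than $N$ with $\|P_N\|_1\le e^{3N}$ and*
$$t\le e^{P_N(t)}\le t+e/N^2\qquad(0\le t\le1).$$

*Proof.* Let $F(u)=(1-T_N(1-2u))/(2N^2u)$, a polynomial of degree $N-1$. We have $F(\sin^2\theta)=\sin^2(N\theta)/(N\sin\theta)^2$. So $F(0)=1$, and $0\le F(u)\le\min(1,1/(N^2u))$ on $[0,1]$. Put
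$$P_N(t)=-\int_t^1\frac{1-F(u)}{u}\,du .$$
By (F2), $\|P_N\|_1\le2\|1-F\|_1\le2\cdot6^N\le e^{3N}$. For $t>0$,
$$0\le P_N(t)-\ln t=\int_t^1\frac{F(u)}u\,du\le\frac1{N^2t}.$$
This gives the lower bound. For $t\ge N^{-2}$ it also gives $e^{P_N(t)}\le t+(e-1)/N^2$. For smaller $t$ we get $e^{P_N(t)}\le e/N^2$, because $P_N$ is non-decreasing on $[0,1]$. ∎

**Lemma 4.7.** *There is an absolute constant $\Lambda\ge8$ with the following property. Put $\eta=1/(2\Lambda)$ and $\Gamma=\Lambda/4-2$. Let $M\ge1$, and let $f(t)$ be $\ln(\eta+t)$, or $(\eta+t)^{-m}$ with $0\le m\le M$. Then $f$ is within $e^{-2M}$ on $[0,1]$ of a polynomial $h$ with $\deg h\le\Gamma M$ and $\|h\|_1\le e^{\Gamma M}$.*

*Proof.* The ellipse with foci $0,1$ through $-\eta/2$ has $\varrho\ge1+\sqrt\eta$. Inside it, $\operatorname{Re}(\eta+t)\ge\eta/2$ and $|\eta+t|\le2$, so $|f|\le(2/\eta)^M$. By (F3), degree $CM\eta^{-1/2}\ln(2/\eta)$ suffices. By (F2), $\ln\|h\|_1$ obeys a bound of the same form. Both bounds are $O(M\sqrt\Lambda\ln\Lambda)$, which is at most $\Gamma M$ once $\Lambda$ is large enough. ∎

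From now on $\Lambda$, $\eta$ and $\Gamma$ are these constants.

### 4.2 The Upper Bound

We write the log-probability of $x$ as a telescoping sum along shrinking random sub-contexts. Smoothing keeps the ratio of consecutive probabilities away from zero, and Lemma 4.5 shows that it adds little total mass. Later steps of the chain need higher precision. But they involve fewer objects, so their costs form a convergent geometric series.

Fix integers $N\ge1$ and $2\le n_0\le n$. Let $n_i=\lceil n_0\Lambda^{-i}\rceil$, and let $L$ be the first index with $n_L=1$. For an object $x$, define the following functions of a list $y$:
$$q_i=P(x\succ y_l\text{ for all }l<n_i)\qquad(0\le i\le L),$$
$$s_L=1,\qquad s_i=q_i+\eta s_{i+1}\quad(1\le i<L),\qquad t_i=\frac{q_i}{s_{i+1}}\quad(0\le i<L).$$
Here the probability is over the ranking only. We have $q_L=1$ and $q_i\le q_{i+1}\le s_{i+1}$, so $t_i\in[0,1]$. Also $s_i=(\eta+t_i)s_{i+1}$ for $1\le i<L$. Define
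$$V_x=P_N(t_0)+\sum_{i=1}^{L-1}\ln(\eta+t_i)=P_N(t_0)+\ln s_1 .$$
Since $s_1=\sum_{i=1}^L\eta^{i-1}q_i$, Lemma 4.6 gives
$$q_0\ \le\ e^{V_x}\ \le\ q_0+\frac e{N^2}\sum_{i=1}^L\eta^{i-1}q_i.\tag{4}$$

**Proposition 4.8.** *There is an absolute constant $C_1\ge1$ such that $V_x$ is uniformly within $N^{-2}$ of a function $\tilde V_x$ of degree at most $C_1\sqrt{n_0N}$.*

*Proof.* Put $M_i=3N(\Lambda/4)^{i-1}$ for $i\ge1$. With $C$ from (F1), put
$$d_0=0,\qquad d_{i+1}=d_i+C\sqrt{2(n_i-1)M_{i+1}} .$$
Let $\omega$ be a tuple of $m\ge0$ independent rankings drawn from the RUM. Let $I_i(\omega)$ be the indicator that, in all of them, $x$ is above every $y_l$ with $l<n_i$. Then $\mathbb E_\omega I_i(\omega)=q_i^m$.

For $1\le i\le L$, an *$i$-term* is a function of $y$ of the form
$$s_i^{-m}\,\mathbb E_\omega[g_\omega\,I_i(\omega)],$$
where $m\le M_i$ and each $g_\omega$ is a function of $y$ of degree at most $d_i$ with $|g_\omega|\le1$. An *$i$-combination* is a linear combination of $i$-terms whose coefficients have absolute sum at most $e^{M_i}$. Since $s_L=1$ and $I_L=1$, every $L$-combination has degree at most $d_L$.

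**Claim 4.8.1.** *Let $0\le i<L$ and $m\le M_{i+1}$. Let each $g_\omega$ have degree at most $d_i$, with $|g_\omega|\le1$. Then $s_{i+1}^{-m}\,\mathbb E_\omega[g_\omega I_i(\omega)]$ is within $e^{-2M_{i+1}}$ of an $(i+1)$-term.*

*Proof of the claim.* Let $b_l$ indicate that $y_l$ is above $x$ in at least one ranking of $\omega$. For fixed $\omega$, this bit depends on position $l$ alone. Moreover,
$$I_i(\omega)=I_{i+1}(\omega)\cdot\mathrm{NOR}(b_l: n_{i+1}\le l<n_i).$$
Replace the NOR by the approximation from (F1) with error $e^{-2M_{i+1}}$, and absorb it into $g_\omega$. The result is an $(i+1)$-term. The error is at most $e^{-2M_{i+1}}(q_{i+1}/s_{i+1})^m\le e^{-2M_{i+1}}$. □

**Claim 4.8.2.** *If $1\le i<L$ and $G$ is an $i$-combination, then $G+\ln(\eta+t_i)$ is within $3e^{-M_i}$ of an $(i+1)$-combination.*

*Proof of the claim.* Each $i$-term equals $f(t_i)\,T$, where
$$f(t)=(\eta+t)^{-m},\qquad T=s_{i+1}^{-m}\,\mathbb E_\omega[g_\omega I_i(\omega)],\qquad|T|\le t_i^m\le1 .$$
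The summand $\ln(\eta+t_i)$ has the same form, with $f(t)=\ln(\eta+t)$, $m=0$ and $T=1$. Replace every $f$ by its polynomial from Lemma 4.7 with $M=M_i$. The total error is at most $(e^{M_i}+1)e^{-2M_i}\le2e^{-M_i}$.

Now expand these polynomials into monomials. If $\omega'$ consists of $j$ further independent rankings, then
$$t_i^{\,j}\,T=s_{i+1}^{-(m+j)}\,\mathbb E_{\omega,\omega'}[g_\omega\,I_i(\omega,\omega')].$$
Here $m+j\le(\Gamma+1)M_i\le M_{i+1}$, so Claim 4.8.1 applies to each monomial. The coefficients have absolute sum at most
$$(e^{M_i}+1)e^{\Gamma M_i}\le e^{(\Gamma+2)M_i}=e^{M_{i+1}}.$$
We obtain an $(i+1)$-combination, with a further error of at most $e^{-M_{i+1}}\le e^{-M_i}$. □

We have $t_0^{\,j}=s_1^{-j}\,\mathbb E_\omega I_0(\omega)$ for a tuple $\omega$ of $j$ rankings. By Lemma 4.6 and Claim 4.8.1, $P_N(t_0)$ is therefore within $e^{-M_1}$ of a $1$-combination. Apply Claim 4.8.2 for $i=1,\dots,L-1$. This gives an $L$-combination $\tilde V_x$. Since $M_i\ge3Ni$,
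$$|\tilde V_x-V_x|\le e^{-M_1}+3\sum_{i\ge1}e^{-M_i}\le5e^{-3N}\le N^{-2}.$$
Finally, $n_i-1<n_0\Lambda^{-i}$, so
$$d_L\le C\sum_{i\ge0}\sqrt{6\,n_0N\,4^{-i}}=2C\sqrt{6n_0N}.\qquad∎$$

*Proof of Theorem 4.1, part 1.* Suppose $C_1\sqrt{n_0N}\le K$. Put $U(x,Q)=\mathbb E\tilde V_x(y)$, with $y$ the random list of $(x,Q)$. By Lemma 4.4, this is a summed FETA utility with context size $K$.

Regularity gives $q_0\ge p(x\mid Q)$ for every order of the list. So (4) yields
$$e^{U(x,Q)}\ge e^{-1/N^2}p(x\mid Q).$$
On the other hand, Lemma 4.5 gives $\sum_{x\in Q}\mathbb Eq_i\le n/n_i\le\Lambda^in/n_0$. By Jensen's inequality, (4) and $\eta\Lambda=1/2$,
$$\sum_{x\in Q}e^{U(x,Q)}\le e^{1/N^2}\sum_{x\in Q}\mathbb Ee^{V_x}\le e^{1/N^2}\,\frac n{n_0}\Big(1+\frac{2e\Lambda}{N^2}\Big).$$
Together these give
$$\ln\frac{p(x\mid Q)}{p_U(x\mid Q)}\le\ln\frac n{n_0}+\frac{2+2e\Lambda}{N^2}.\tag{5}$$
It remains to choose the parameters.

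* If $K^2\ge C_1^2n$, take $n_0=n$ and $N=\lfloor K^2/(C_1^2n)\rfloor$. Then (5) is at most $Cn^2/K^4$, and $n^2/K^4\le1$.
* If $2C_1^2\le K^2<C_1^2n$, take $N=1$ and $n_0=\lfloor K^2/C_1^2\rfloor$. Then (5) is at most $\ln(n/K^2)+C$, and $n/K^2>C_1^{-2}$.
* If $K^2<2C_1^2$, take $U=0$. The log-ratio is at most $\ln n\le\ln(n/K^2)+C$, and again $n/K^2>C_1^{-2}$.

In each case the bound is at most $C\ln(1+n^2/K^4)$. ∎

### 4.3 The Lower Bound for Small Sub-Contexts

Both parts of the lower bound reduce to the fact that a logarithm over a long range is far from every polynomial of low degree.

**Lemma 4.9.** *Let $g$ be a real polynomial of degree at most $d$, where $d\ge1$. If $|g(u)-\ln(1+u)|\le\delta$ for $u=0,1,\dots,J$, then $J\le54\,e^{4\delta}d^2$.*

*Proof.* Let $\lambda=\lceil e^{4\delta+2}\rceil\le9e^{4\delta}$ and $J'=\lfloor J/\lambda\rfloor$. We may assume $J'\ge1$. Put $f(u)=g(\lambda u)-g(u)$. Its values at $0,\dots,J'$ lie in $[-2\delta,\ln\lambda+2\delta]$, an interval of length at most $2\ln\lambda$. Moreover, $f(0)=0$ and $f(1)\ge\ln(\lambda/2)-2\delta\ge\frac12\ln\lambda$. By the mean value theorem and (F4), $J'\le5d^2$. Hence $J<\lambda(J'+1)\le6\lambda d^2$. ∎

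**Proposition 4.10.** *For $n\ge3$ and $K\ge1$, we have $\mathcal E(n,K)\ge\frac18\ln(n/K^2)-C$.*

*Proof.* Take the RUM of Example 3.1, and suppose $\Delta(U,Q)\le\varepsilon$ on all tasks of size $n$. For $1\le N\le n-1$, let $Q$ consist of the car, $N$ uniformly random buses and $n-1-N$ uniformly random inert objects. Let $x$ be a uniformly random bus in $Q$, and put
$$g(N)=\mathbb E[U(a,Q)-U(x,Q)].$$
A fixed sub-context with $i$ buses and $j$ inert objects lies in $Q$ with probability proportional to $(N)_i(n-1-N)_j$. Conditionally on $x$, a sub-context avoiding $x$ does so with probability proportional to $(N-1)_i(n-1-N)_j$. The proportionality factors and the distribution of $x$ do not depend on $N$. So $g$ is a polynomial of degree at most $K$.

By (3), $|g(N)-\ln N|\le2\varepsilon+2$. Lemma 4.9 with $u=N-1$ gives $n-2\le54e^{8\varepsilon+8}K^2$. ∎

### 4.4 The Lower Bound for Large Sub-Contexts

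For larger $K$ we use a population of many small segments, each of which can be drawn away from an object $a$ by its competitors. A task will be described by a binary matrix, with rows for competitors and columns for segments. We regard a matrix as the list of its rows. A function of degree at most $K$ is thus a sum of functions that each see at most $K$ *entire rows*.

For a complex measure $\nu$ on a finite set, $\|\nu\|_1$ is the sum of the absolute values of its masses, and $\langle F,\nu\rangle=\sum_zF(z)\nu(z)$.

**Lemma 4.11.** *Let $\Sigma$ be finite and let $F\colon\Sigma^k\to[-1,1]$ have degree at most $K$. For every complex measure $\nu$ on $\Sigma$ with $\nu(\Sigma)=1$,*
$$|\langle F,\nu^{\otimes k}\rangle|\le e^{7K}\|\nu\|_1^K.$$

*Proof.* A summand of $F$ that depends on $j$ positions contributes a homogeneous polynomial of degree $j$ in the masses of $\nu$. Multiply it by $\nu(\Sigma)^{K-j}$. Summing gives a homogeneous polynomial $f$ of degree $K$ that equals $\langle F,\nu^{\otimes k}\rangle$ whenever $\nu(\Sigma)=1$. By homogeneity, $|f(\mu)|\le\|\mu\|_1^K$ for every non-negative measure $\mu$.

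Write $\nu=\nu_1-\nu_2+\mathrm i\nu_3-\mathrm i\nu_4$ with non-negative parts of total mass at most $2\|\nu\|_1$. The polynomial
$$(a_2,a_3,a_4)\mapsto f(\nu_1+a_2\nu_2+a_3\nu_3+a_4\nu_4)$$
is bounded by $(2\|\nu\|_1)^K$ on $[0,1]^3$. Apply (F2) to each variable in turn. The value at $(-1,\mathrm i,-\mathrm i)$ then has modulus at most $(6^3\cdot2\|\nu\|_1)^K$, and $432<e^7$. ∎

Next we construct two distributions of columns. One of them often produces the zero column and the other never does. Even so, a bounded function of low degree barely correlates with the tensor product of many copies of their difference.

**Lemma 4.12.** *There is a constant $\alpha_0>0$ with the following property. For large $n$ and $k=n-2$, there are distributions $\mu_0,\mu_1$ on $\{0,1\}^k$ with $\mu_0(\mathbf 0)\ge\alpha_0$ and $\mu_1(\mathbf 0)=0$ such that, for all $j,K\ge1$ and every $F\colon\{0,1\}^{k\times j}\to[-1,1]$ of degree at most $K$,*
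$$|\langle F,(\mu_0-\mu_1)^{\otimes j}\rangle|\le\alpha_0^{-j}\exp(7K-18nj/K).$$
*Here the tensor product is taken over the $j$ columns.*

*Proof.* Let $w=\lceil6\sqrt n\rceil$, and let $\Phi(\theta)=\sum_{|l|<w}(1-|l|/w)e^{\mathrm il\theta}$ be the Fejér kernel. It is even and non-negative, with mean $1$. Let $\beta_\theta$ be the measure on $\{0,1\}$ with mass $\cos^2(\theta/2)$ at $0$ and $\sin^2(\theta/2)$ at $1$. Define the real signed measure
$$\psi=\int_0^{2\pi}\beta_\theta^{\otimes k}\,\Phi(\theta)\cos(2w\theta)\,\frac{d\theta}{2\pi}.$$
Its total mass is $0$, and $\|\psi\|_1\le1$. The Fourier expansion of $\cos^{2k}(\theta/2)$ gives
$$\psi(\mathbf 0)=\sum_{|l|<w}\Big(1-\frac{|l|}w\Big)4^{-k}\binom{2k}{k+2w+l}\ \ge\ w\,4^{-k}\binom{2k}{k+3w}.$$
By Stirling's formula, the right side tends to a positive constant. So $\psi(\mathbf 0)\ge\alpha_0$ for some absolute $\alpha_0>0$ and all large $n$.

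Let $\sigma=\|\psi\|_1/2\in[\alpha_0,1/2]$. Let $\mu_0$ and $\mu_1$ be the positive and negative parts of $\psi/\sigma$. They are distributions with the required masses at $\mathbf 0$. It remains to show that $|\langle F,\psi^{\otimes j}\rangle|\le\exp(7K-18nj/K)$.

For $\theta\in\mathbb C^j$, let $\nu_\theta=\beta_{\theta_1}\otimes\dots\otimes\beta_{\theta_j}$. This is a complex measure of total mass $1$ on *rows*. The function $f(\theta)=\langle F,\nu_\theta^{\otimes k}\rangle$ is a trigonometric polynomial that is even in each variable. Hence
$$\langle F,\psi^{\otimes j}\rangle=\int_{[0,2\pi]^j}f(\theta)\prod_{r=1}^j\Phi(\theta_r)e^{2\mathrm iw\theta_r}\frac{d\theta_r}{2\pi}.$$
The integrand is entire and periodic, so we may replace every $\theta_r$ by $\theta_r+\mathrm iv$, for any $v>0$. We bound the two factors on the shifted contour.

First, $\Phi(\theta)e^{2\mathrm iw\theta}=e^{\mathrm iw\theta}R(e^{\mathrm i\theta})$ for an ordinary polynomial $R$. The mean of $|R|$ on the unit circle is $1$. By subharmonicity, its mean on the circle of radius $e^{-v}$ is at most $1$. So each shifted kernel has mean absolute value at most $e^{-wv}$.

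Second, for real $\theta$ we have $\|\beta_{\theta+\mathrm iv}\|_1=\cosh v\le e^{v^2/2}$. By Lemma 4.11, $|f|\le\exp(7K+Kjv^2/2)$ on the shifted contour.

Thus $|\langle F,\psi^{\otimes j}\rangle|\le\exp(7K+Kjv^2/2-wvj)$. Take $v=w/K$ and use $w^2\ge36n$. ∎

**Proposition 4.13.** *For large $n$ and $1\le K\le n/\ln n$, we have $\mathcal E(n,K)\ge c\min(1,n^2/K^4)$.*

*Proof.* Put
$$k=n-2,\qquad d=\lceil K^2/n\rceil,\qquad m=\lceil55e^{24}d^2/\alpha_0\rceil .$$
The objects are $a$, $b$, and all pairs $(l,z)$ with $1\le l\le k$ and $z\in\{0,1\}^m$. For $1\le r\le m$, the *$r$-th segment ranking* starts with the pairs that have $z_r=1$, continues with $a$, and ends with the remaining objects. The RUM gives probability $1/2$ to a ranking with $b$ first. It gives probability $1/(2m+2)$ to a ranking with $a$ first, and the same probability to each segment ranking.

A matrix $Z\in\{0,1\}^{k\times m}$ with rows $Z_1,\dots,Z_k$ defines the task
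$$Q_Z=\{a,b,(1,Z_1),\dots,(k,Z_k)\}$$
of size $n$. If $H(Z)$ is the number of zero columns of $Z$, then
$$p(a\mid Q_Z)=\frac{1+H(Z)}{2m+2},\qquad p(b\mid Q_Z)=\frac12 .$$

Suppose that some FETA utility with context size $K$ has $\Delta(U,Q_Z)\le1/(2m+2)$ for all $Z$. By (2), $\varphi(\rho_a)$ and $\varphi(\rho_b)$ are at most $1$, so $|\ln\rho_a|$ and $|\ln\rho_b|$ are at most $2$. The function
$$G(Z)=U(a,Q_Z)-U(b,Q_Z)+\ln(m+1)$$
has degree at most $K$, and it satisfies $|G-\ln(1+H)|\le4$.

For $\tau\in[0,1]$, draw the columns of $Z$ independently from $(1-\tau)\mu_1+\tau\mu_0$. Put $g(\tau)=\mathbb EG(Z)$ and $\alpha=\mu_0(\mathbf 0)$.

**Claim 4.13.1.** *On $[0,1]$, we have $|g(\tau)-\ln(1+m\alpha\tau)|\le5$.*

*Proof of the claim.* The variable $H$ is binomial with mean $u=m\alpha\tau$. By Jensen's inequality, $\mathbb E\ln(1+H)\le\ln(1+u)$. For $u>0$, a binomial variable satisfies $\mathbb E[1/(1+H)]\le1/u$. A second use of Jensen's inequality gives $\mathbb E\ln(1+H)\ge\max(0,\ln u)\ge\ln(1+u)-\ln2$. □

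**Claim 4.13.2.** *On $[0,1]$, the function $g$ is within $1$ of a polynomial of degree at most $d$.*

*Proof of the claim.* Expanding the product measure gives
$$g(\tau)=\sum_{S\subseteq\{1,\dots,m\}}\tau^{|S|}\big\langle G,\ (\mu_0-\mu_1)^{\otimes S}\otimes\mu_1^{\otimes S^c}\big\rangle .$$
Fixing the columns outside $S$ does not raise the degree of $G$. So Lemma 4.12 bounds each coefficient, after scaling by $\max|G|$. For $|S|=j>d$ we have $K\le nj/K$, and therefore
$$7K-18nj/K\le-11nj/K\le-11j\ln n .$$
For large $n$ we have $m\le n^3$, $1/\alpha_0\le n$ and $\max|G|\le n$. The terms with $|S|>d$ thus contribute at most
$$n\sum_{j>d}(n^3\cdot n\cdot n^{-11})^j\le1.\qquad□$$

Substitute $u=m\alpha\tau$. By the two claims, a polynomial of degree at most $d$ is within $6$ of $\ln(1+u)$ on $[0,m\alpha]$. Lemma 4.9 gives $\lfloor m\alpha\rfloor\le54e^{24}d^2$, which contradicts the choice of $m$. Hence $\mathcal E(n,K)\ge1/(2m+2)\ge c/d^2$, and $d\le2\max(1,K^2/n)$. ∎

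*Proof of Theorem 4.1, part 2.* For $K\ge\sqrt n$, use Proposition 4.13 and $\ln(1+u)\le u$. For $K<\sqrt n$, Proposition 4.10 gives
$$\ln(1+n^2/K^4)\le\ln2+2\ln(n/K^2)\le16\,\mathcal E(n,K)+C .$$
In this range Proposition 4.13 gives $\mathcal E(n,K)\ge c$, which absorbs the additive constant. ∎

## 5 Task Sizes, Loss Functions and Rationality

Theorem 4.1 involves three modelling choices: summing across task sizes, the cross-entropy, and random utility. Each of them affects the answer.

### 5.1 Tasks of Varying Size

Averaging was adopted in [14] partly because it keeps scores on a common scale when the task size varies. For random utility this comes at a price: the averaged model cannot count the similar competitors of an object.

Define $\mathcal E_{\rm sum}(n,K)$ and $\mathcal E_{\rm avg}(n,K)$ like $\mathcal E(n,K)$, but with one summed or one averaged utility for all tasks of size *at most* $n$. Both bounds of Theorem 4.1 hold for $\mathcal E_{\rm sum}$.

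**Proposition 5.1.** *For $1\le K<n$,*
$$\frac1{24}\ln\frac nK-2\ \le\ \mathcal E_{\rm avg}(n,K)\ \le\ \ln\frac n{K+1}.$$
*Bounded loss across task sizes thus requires $K=\Omega(n)$ with averaging, whereas $K=O(\sqrt n)$ suffices with summing.*

*Proof.* A uniform $j$-subset of a uniform $K$-subset is uniform. So (1) implies, for $|Q|>K$,
$$U(x,Q)=\mathbb E_A\,U(x,A\cup\{x\}),\tag{6}$$
where $A$ is a uniform $K$-subset of $Q\setminus\{x\}$.

For the upper bound, suppose first that $p$ is positive. Choose $U_0,U_1,\dots,U_K$ successively so that $U(x,Q)=\ln p(x\mid Q)$ whenever $|Q|\le K+1$. For larger tasks, (6) and regularity give $U(x,Q)\ge\ln p(x\mid Q)$. Jensen's inequality and Lemma 4.5, applied with $n=|Q|$, give $\sum_xe^{U(x,Q)}\le|Q|/(K+1)$. Hence $p_U\ge\frac{K+1}{n}\,p$ on all tasks of size at most $n$. For general $p$, mix in a uniformly random ranking with weight tending to zero.

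For the lower bound, take the RUM of Example 3.1, and suppose the loss is at most $\varepsilon$ on all tasks of size at most $n$. For $K\le N\le n-1$, let $Q$ consist of the car and $N$ uniformly random buses only. Let $x$ be a uniformly random bus in $Q$, and put $g(N)=\mathbb E[U(a,Q)-U(x,Q)]$.

By (6), $\mathbb EU(a,Q)$ does not depend on $N$. For the bus $x$, the set $A$ in (6) contains the car with probability $K/N$. Conditionally on this event, or on its complement, the distribution of $(x,A)$ does not depend on $N$. So $g(N)=c_0+c_1/N$ for some real $c_0,c_1$. By (3), $|g(N)-\ln N|\le\delta$ with $\delta=2\varepsilon+2$.

Let $\lambda=\lfloor\sqrt{(n-1)/K}\rfloor$. If $\lambda<2$, the asserted bound is negative. Otherwise,
$$\ln\lambda-2\delta\le g(\lambda^2K)-g(\lambda K)=\frac{g(\lambda K)-g(K)}\lambda\le\frac{\ln\lambda+2\delta}2 .$$
Hence $\delta\ge\frac16\ln\lambda$. Since $\lambda\ge\frac13\sqrt{n/K}$, the bound follows. ∎

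### 5.2 The 0/1-Loss

A utility also defines a choice function, which selects an object of highest score. Let $\mathcal E_{0/1}(n,K)$ be defined like $\mathcal E(n,K)$, with $\Delta(U,Q)$ replaced by the excess 0/1-loss
$$\max_{y\in Q}p(y\mid Q)-p(x\mid Q),\qquad x\in\operatorname{argmax}U(\cdot,Q),$$
where ties are broken in the least favourable way. The threshold is again $\sqrt n$, but the decay beyond it is exponential.

**Proposition 5.2.** *For $1\le K\le n-3$, we have $c\,e^{-CK^2/n}\le\mathcal E_{0/1}(n,K)\le C\,e^{-cK^2/n}$.*

*Proof.* We have $p(x\mid Q)=\mathbb E\,\mathrm{NOR}(b_1,\dots,b_{n-1})$, where $b_l$ indicates $y_l\succ x$. By (F1) and Lemma 4.4, some FETA utility with context size $K$ is uniformly within $Ce^{-cK^2/n}$ of $p$. Its maximizers lose at most twice this amount.

For the lower bound, let $k=n-2$. Let $\gamma\in(0,1/2]$ be the least uniform error of a polynomial of degree at most $K$ for $\mathrm{NOR}$ on $k$ bits. By linear programming duality, there are two rational distributions on $\{0,1\}^k$ that have the same marginals on every $K$ coordinates, and that give $\mathbf 0$ the masses $2\gamma$ and $0$. Let $Z^0$ and $Z^1$ be $k\times m$ matrices whose columns have exactly these empirical distributions.

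Use the objects and tasks of Proposition 4.13 with this $m$. Put $a$ first with probability $(3-\gamma)/8$ and $b$ first with probability $(3+\gamma)/8$. Otherwise draw a uniform segment ranking. On every column permutation of $Z^0$, the object $a$ is the most likely choice by a margin of at least $\gamma/4$. On every column permutation of $Z^1$, the same holds for $b$.

After a uniformly random permutation of the columns, any $K$ rows have the same joint distribution for the two matrices. So $U(a,Q_Z)-U(b,Q_Z)$ has the same mean in both cases. It cannot be always positive in the first case and always negative in the second. Hence the loss is at least $\gamma/4$ on some task, and (F1) completes the proof. ∎

### 5.3 Regular Choice Models

Regularity and Lemma 4.5 were enough to control the mass added by smoothing. Proposition 4.8 used more, namely that choice probabilities are averages over rankings. This is necessary.

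**Proposition 5.3.** *For large $n$ there are regular choice probabilities on $2n-2$ objects such that every FETA utility with context size $K\le cn$ has $\Delta(U,Q)\ge c$ on some task of size $n$.*

*Proof.* Let $k=n-2$. The objects are $a$, $b$, and the pairs $(l,0)$ and $(l,1)$ for $1\le l\le k$. Identify $z\in\{0,1\}^k$ with the set $\{(l,z_l):1\le l\le k\}$. Apply the Gilbert–Varshamov bound to the dual code. This gives a linear code $\mathcal C\subseteq\{0,1\}^k$ of size at most $2^{k/10}$ whose random codeword is uniform on any $cn$ coordinates.

For a task $Q$, put $Y=Q\setminus\{a,b\}$ and $F(Y)=\max_{z\in\mathcal C}|Y\cap z|$. If $Q$ contains $a$ and $b$, give each object of $Y$ probability $1/(8k)$, and put
$$p(a\mid Q)=\frac12-\frac{F(Y)}{8k},\qquad p(b\mid Q)=\frac12-\frac{|Y|-F(Y)}{8k}.$$
If exactly one of $a,b$ is present, it receives both shares. If neither is present, choose uniformly. Both $F(Y)$ and $|Y|-F(Y)$ are non-decreasing in $Y$, so $p$ is regular.

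On the tasks $\{a,b\}\cup z$, the odds of $a$ against $b$ are at least $3/4$, with equality on codewords. They are at least $13/15$ when $F(z)\le3k/4$. By Hoeffding's inequality, this fails for a uniform $z$ with probability at most $2^{k/10}e^{-k/8}\le1/2$. So the mean log-odds for a uniform vector and for a uniform codeword differ by at least $\frac12\ln(52/45)$.

The utility difference between $a$ and $b$ has degree at most $K$ in $z$, so its two means agree. It therefore misses the log-odds by at least $\frac14\ln(52/45)$ on some task. Both $a$ and $b$ have probability at least $3/8$ there, and (2) gives $\Delta\ge c$. ∎

## 6 Conclusion and Future Work

We have determined what is lost by truncating a context-dependent logit model when choices follow an arbitrary random utility model. On tasks of size $n$, sub-contexts of size $K\le n/\ln n$ leave a worst-case excess cross-entropy of order $\ln(1+n^2/K^4)$. No fixed order is adequate for all task sizes, but an order proportional to $\sqrt n$ is, whatever the number of objects. To keep this saving when task sizes vary, interactions should be summed, or the task size should be given to the sub-utilities.

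Three limitations remain. The matching lower bound stops at $K=n/\ln n$, so for very small errors the required order is known only up to a logarithmic factor. Our constants are large, so the results describe scaling and do not prescribe an order for small tasks. Finally, the sub-utilities are unrestricted functions, and we do not bound the network size or the amount of data needed to learn them.

A natural next question is the corresponding truncation error for subset choice, for instance for the top-$k$ sets of a random ranking or the Pareto sets of several random rankings.
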